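\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Buhmann covariance functions of large order, their positive definiteness, and their differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the compactly supported Buhmann functions $\varphi_{\delta,\mu,\nu,\alpha}$ on $\R^m$ when the order $(m+\alpha)/2$ is large, that is, in high dimension or at high smoothness. For fixed $\delta\ne2$ and fixed $2\nu-\alpha$, we characterize positive definiteness at all sufficiently large orders. For the truncated power $(1-\|x\|^\lambda)_+^\mu$, we solve the Kuttner--Golubov problem asymptotically, in every regime in which $m\to\infty$ or $\lambda\to2$. There is a sharp transition when $2-\lambda$ has size $m^{-2/3}$, governed by the convolution of the Airy function with the Landau and Gaussian laws. Beyond it the least admissible exponent follows an explicit asymptotic law, which is logarithmic in $2-\lambda$ when $m$ is fixed. Finally, for $\delta<2$, $\alpha+\delta\le2\nu$ and large order, we determine when the smoothing difference of two rescaled Buhmann functions is positive definite. If the two supports are fixed and not too close, the least exponent is exactly one unit below the one needed for all pairs of supports.
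\end{abstract}

\section{Introduction}

Compactly supported kernels serve as radial basis functions in numerical analysis and as covariance functions in geostatistics \cite{WenBook,Gn02}. In both fields they lead to sparse matrices, and in both the first question about a candidate is whether it is positive definite on the space at hand. We write $\Phi_m$ for the class of continuous $\varphi:[0,\infty)\to\R$ such that $\varphi(\|\cdot\|)$ is positive definite on $\R^m$.

Many kernels in use belong to the family $\varphi_{\delta,\mu,\nu,\alpha}$ of Buhmann \cite{Buh} and Zastavnyi \cite{Zast}. The question is settled for some of its subfamilies, notably the Askey and Wendland functions. For the family as a whole there is a gap between the known necessary and sufficient conditions \cite{MR,Zast,CCY}. The gap includes the problem of Kuttner \cite{Kut} and Golubov \cite{Gol}: find the least $\mu=k_m(\lambda)$ for which $(1-x^\lambda)_+^\mu\in\Phi_m$, where $0<\lambda<2$.

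Porcu, Zastavnyi and Bevilacqua \cite{PZB} raised the same question for weighted differences of two rescaled Buhmann functions. Such differences can gain smoothness without the loss of dimension caused by the Mont\'ee operator. For Wendland functions they found when the smoothing difference is positive definite for all pairs of supports. For a fixed pair, they reduced the question to one of complete monotonicity.

We treat these questions when the \emph{order} $a=(m+\alpha)/2$ is large. This includes very smooth kernels in the plane and in space. There are three results.
\begin{enumerate}
\item Fix $\delta\ne2$ and $2\nu-\alpha$. At all sufficiently large orders, Theorem~\ref{thB} decides whether $\varphi_{\delta,\mu,\nu,\alpha}\in\Phi_m$. In the main case $\delta<2$, $\alpha<2\nu$, the condition is $\mu\ge(m+1)/2+\alpha-\nu$.
\item Theorem~\ref{thK} describes $k_m(\lambda)$ whenever $m\to\infty$ or $\lambda\to2$. For large $m$, the formula $k_m(\lambda)=\lambda+(m-1)/2$ holds up to $1-\lambda/2\sim c_*(m/2)^{-2/3}$, where $c_*$ is an absolute constant, and then fails by an amount that we determine asymptotically. For fixed $m$,
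\[
k_m(\lambda)\sim\frac{1}{1-\log2}\,\log\frac1{2-\lambda},\qquad\lambda\to2 .
\]
\item For $\delta<2$, $\alpha+\delta\le2\nu$ and large order, Theorem~\ref{thD} gives the exact condition for the smoothing difference. It does so for all pairs of supports, and for any fixed pair with ratio at least $1+C/a$.
\end{enumerate}
The orders from which these statements hold are not computed, and we do not settle the problems at small order.

The common source of the results is a factorization. In logarithmic frequency, the spectral density of a truncated power is, up to a power weight, a Bessel function convolved with a positive measure. Near its turning point the Bessel function becomes the Airy function, and the measure becomes a stable law of index one. Positive definiteness depends on whether this law fills the negative lobes of the Airy function.

Section 2 presents the class, its transforms and the problems. Section 3 contains the results and their proofs. Section 4 compares them with earlier work.

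\section{Buhmann functions. Statement of the problems}

\subsection{The class and some special cases}

For $\delta,\mu,\nu,\alpha>0$ let
\[
\varphi_{\delta,\mu,\nu,\alpha}(x)=\int_x^1(s^2-x^2)^{\nu-1}(1-s^\delta)^{\mu-1}s^{\alpha-2\nu+1}\,ds,\qquad0\le x<1,
\]
and let the function vanish for $x\ge1$. It is continuous exactly when $\mu+\nu>1$ \cite{Zast}. The Wendland functions \cite{Wen} are multiples of $h_{\mu,\nu}=\varphi_{1,\mu,\nu,2\nu-1}$, and
\[
(1-x^\lambda)_+^\mu=\mu\lambda\,\varphi_{\lambda,\mu,1,\lambda}(x).
\]
We use throughout the parameters
\begin{equation}\label{par}
a=\frac{m+\alpha}2,\quad b=\frac\delta2,\quad\gamma=\nu-\frac\alpha2,\quad\mu_0=a+\frac12-\gamma,\quad\theta=\mu-\mu_0 ,
\end{equation}
and call $\theta$ the \emph{excess}. Note that $\theta\ge0$ implies $\mu+\nu>1$. Wendland functions have $b=\gamma=1/2$. Truncated powers have $\gamma=1-b$ and $\mu_0=\lambda+(m-1)/2$.

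\subsection{Fourier and Laplace transforms}

Frequencies are written as $t=2e^{y/2}$, $y\in\R$. For $a,b,\mu>0$ and $a+\gamma>1/2$ put
\begin{equation}\label{G}
R(w)=\frac{\Gamma(w/b)}{\Gamma(\gamma+w)\Gamma(\mu+w/b)},\qquad
G(y)=\sum_{j\ge0}\frac{(-1)^j}{j!}R(a+j)e^{(a+j)y}.
\end{equation}
We write $G_{a,b,\gamma,\mu}$ when the parameters matter. Termwise integration gives
\begin{equation}\label{int}
G(y)=\frac{2b\,e^{ay}}{\Gamma(\mu)}\int_0^1(1-s^{2b})^{\mu-1}s^{2a-1}\,\frac{J_{a+\gamma-1}(ts)}{(ts/2)^{a+\gamma-1}}\,ds .
\end{equation}
By \cite{Zast} (see \cite[Theorem 1]{PZB}), the radial Fourier transform $\F_m(\varphi_{\delta,\mu,\nu,\alpha})(t)$ is a positive multiple of the integral in \eqref{int}, and hence of $t^{-2a}G(y)$. Thus a continuous Buhmann function lies in $\Phi_m$ if and only if $G\ge0$.

The standard endpoint expansions of the Hankel integral \eqref{int} (see \cite{Wong}) give, for fixed parameters, any $N\in\N$ and $y\to+\infty$,
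\begin{equation}\label{asy}
G(y)=\sum_{j=0}^{N-1}A_je^{-jby}+O(e^{-Nby})+\frac{b^\mu}{\sqrt\pi}\,e^{-\theta y/2}\bigl(\cos(t-\phi)+o(1)\bigr).
\end{equation}
Here $\phi$ is a constant and
\[
A_j=\frac{(-1)^j\,b\,\Gamma(a+jb)}{j!\,\Gamma(\gamma-jb)\Gamma(\mu-j)} .
\]
In particular, \emph{$G\ge0$ implies $\theta\ge0$}. This is the classical necessary condition. If $\theta\ge0$, then $G$ is bounded and
\begin{equation}\label{lap}
\int_\R G(y)e^{-wy}\,dy=\Gamma(a-w)R(w),\qquad0<\Re w<a.
\end{equation}
For $w$ near $a$ this follows from \eqref{int} and Weber's integral \cite[\S13.24]{Wat}, and it extends by analyticity.

Suppose that, for $w>0$, the ratio $R_1/R_2$ is the Laplace transform of a positive measure $M$ on $[0,\infty)$. Then the series in \eqref{G}, formed with the same $a$, satisfy $G_1=G_2*M$. We say that $G_1$ is a \emph{mixture} of $G_2$. We shall use the function
\[
q(x)=\frac{e^{-x}-e^{-\mu x}}{1-e^{-x}}=q_1(x)q_2(x),\qquad
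q_1(x)=\int_0^{\mu-1}e^{-sx}ds,\quad q_2(x)=\frac x{e^x-1},
\]
which is nonincreasing when $\mu\ge1$.

\begin{lemma}\label{mix}
Let $\gamma>0$. Each of the following changes replaces $G$ by a mixture of $G$:
\begin{enumerate}
\item increasing $\mu$;
\item decreasing $b$, provided $\mu\ge1$;
\item increasing $\gamma$ with $\mu+\gamma$ fixed, as long as $b\le1$ and $\gamma\le b\mu$.
\end{enumerate}
\end{lemma}

\pf Gauss's integral for $\psi=\Gamma'/\Gamma$ shows that $-(\log(R_1/R_2))'$ is the Laplace transform of $\Lambda_1-\Lambda_2$, where
\[
\Lambda(x)=1+q(bx)-\frac{e^{-\gamma x}}{1-e^{-x}} .
\]
If $\Lambda_1\ge\Lambda_2$, then $R_1/R_2$ is completely monotone, and Bernstein's theorem applies. The first two changes clearly increase $\Lambda$. Along the third, the derivative of $\Lambda$ is
\[
\frac{x}{1-e^{-x}}\,e^{-\gamma x}-\frac{bx}{1-e^{-bx}}\,e^{-b\mu x}.
\]
This is nonnegative because $x/(1-e^{-x})$ increases. \done

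Below, $C,c_0,c_1,\dots$ are positive constants. We recall from \cite{Wat,Lan} that, for $n\ge1$, the function $J_n$ is positive and increasing on $(0,n]$, and
\begin{equation}\label{bes}
|J_n(t)|\le Cn^{-1/3},\qquad \sqrt t\,|J_n(t)|\le C\sqrt n .
\end{equation}
Moreover, $n^{1/3}J_n(n+zn^{1/3})\to2^{1/3}{\rm Ai}(-2^{1/3}z)$ locally uniformly as $n\to\infty$.

We now describe the factorization. Let
\[
\gamma=1-b=\eps\in(0,1/2],\qquad a\ge1,\qquad\mu\ge2,\qquad\theta\ge0 .
\]
Put $\rho=\mu+\eps=a+\theta+1/2$, $n=a+\rho-1$, and
\[
Z(y)=\frac{\Gamma(\rho)}{\Gamma(a)}\Bigl(\frac t2\Bigr)^{1/2-\theta}J_n(t),\qquad
B(w)=\frac{\Gamma(a-w)\Gamma(\rho)}{\Gamma(a)\Gamma(\rho+w)} .
\]
By Weber's integral, $B$ is the two-sided Laplace transform of $Z$ for $-\theta/2<\Re w<a$. Let $\ell(x)=q(bx)-e^{-\eps x}q(x)\ge0$. Gauss's integral gives
\[
P(w):=\exp\Bigl(-\int_0^\infty(1-e^{-wx})\frac{\ell(x)}x\,dx\Bigr)
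={\rm const}\cdot\frac{\Gamma(1+w/b)\Gamma(\rho+w)}{\Gamma(\mu+w/b)\Gamma(1+\eps+w)} .
\]
This is the Laplace transform of a compound Poisson law $\Pi$ on $[0,\infty)$. Since $R(w)$ is a positive multiple of $(1+\eps/w)P(w)/\Gamma(\rho+w)$, we have, up to a positive factor,
\begin{equation}\label{fac}
G(y)=H(y)+\eps\int_{-\infty}^yH,\qquad H=Z*\Pi .
\end{equation}
In particular, $G(y)>0$ for $t\le n$.

\begin{lemma}\label{est}
Let $\chi(x)=\int_0^xse^{-s}ds$ and $p_0=\Pi(\{0\})$. In the setting of \eqref{fac}, the following hold with absolute constants.
\begin{enumerate}
\item $|Z|\le Ca$ and $|B(iv)|\le\min\{1,C(a/|v|)^{1/2}\}$. For $0\le s<a$,
\begin{equation}\label{Bdec}
|B(s+iv)|\le B(s)\bigl(1+v^2/(\rho+s)^2\bigr)^{-\lfloor\theta+2s\rfloor/2}.
\end{equation}
\item $\eps x^{-1}e^{-x}\chi((\mu-1)x)\le\ell(x)\le\min\{\mu,C\eps/x\}$. Also $\ell(x)\sim\eps/x$ when $\eps\to0$, $x\to0$ and $\mu x\to\infty$.
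\item $|(\log P)''(w)|\le C\eps/|w|$ for $\Re w\ge0$, and $|P(iv)-p_0|\le C\mu^3/|v|$.
\end{enumerate}
\end{lemma}

\pf 1. For $0<p\le p'$, the function $\Gamma(p+w)\Gamma(p')/(\Gamma(p)\Gamma(p'+w))$ is the Laplace transform of a probability law. This reduces the first two bounds to $\theta=0$, where they follow from the same fact, \eqref{bes} and Stirling's formula. For \eqref{Bdec}, take $p=a-s$, $p'=\rho+s$, $w=iv$, and split off $\lfloor\theta+2s\rfloor$ factors $(p+j)/(p+j+iv)$.

2. The function $q_1$ is convex, $-x^2q_1'(x)=\chi((\mu-1)x)$, and $q_2(x)\ge e^{-x}$. Hence
\[
\ell(x)\ge(q_1(bx)-q_1(x))q_2(x)\ge\eps x|q_1'(x)|e^{-x}.
\]
Clearly $\ell\le q(0)\le\mu$. Next, $-x^2q'(x)$ is bounded, and it tends to $1$ when $x\to0$ and $\mu x\to\infty$. Together with $0\le(1-e^{-\eps x})q(x)\le\eps q_2(x)$, this gives the remaining claims.

3. The function $(\log P)''(w)$ is the difference of the values at $p=1$ and $p=\mu$ of
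\[
\sum_{j\ge0}\bigl[(w+b(p+j))^{-2}-(w+\eps+p+j)^{-2}\bigr].
\]
The $j$th term is $O(\eps(|w|+p+j)^{-2})$, which proves the first bound. Next, $|P(iv)-p_0|\le|\int_0^\infty e^{-ivx}\ell(x)x^{-1}dx|$. Since $\ell(0)=0$, the total variation of $\ell(x)/x$ is at most $\int_0^\infty|\ell''|\le C\mu^3$. An integration by parts gives the second bound. \done

\subsection{Statement of the problems}

\begin{problem}\label{p1}\em
Find the parameters for which $\varphi_{\delta,\mu,\nu,\alpha}\in\Phi_m$.
\end{problem}

\begin{problem}\label{p2}\em
For $0<\lambda<2$, find the least admissible excess of the truncated power,
\[
\theta_m(\lambda)=k_m(\lambda)-\lambda-\frac{m-1}2\ \ge0 .
\]
\end{problem}

\begin{problem}\label{p3}\em
For $\beta_2>\beta_1>0$ let
\begin{equation}\label{diff}
f(x)=\beta_2^\alpha\,\varphi_{\delta,\mu,\nu,\alpha}(x/\beta_2)-\beta_1^\alpha\,\varphi_{\delta,\mu,\nu,\alpha}(x/\beta_1).
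\end{equation}
Find when $f\in\Phi_m$ for all pairs $\beta_2>\beta_1$, and when $f\in\Phi_m$ for a given pair.
\end{problem}

The weight exponent $\alpha$ in \eqref{diff} is the one that cancels the term $A_0$ of \eqref{asy}. For $h_{\mu,\nu}$ it is the exponent $2\nu-1$ that produces the gain of smoothness in \cite[Theorem 4]{PZB}.

\section{Structure of the solution}

\subsection{A limit profile}

For $c>0$ and $\tau\ge0$ define
\begin{align*}
U_{c,\tau}(x)&=\frac1{2\pi i}\int_{i\R}\exp\Bigl(\frac{\zeta^3}3+\frac{\tau\zeta^2}2+c\,\zeta\log\zeta+x\zeta\Bigr)d\zeta\\
&=\frac1\pi\int_0^\infty e^{-\pi c\eta/2-\tau\eta^2/2}\cos\Bigl(x\eta+c\eta\log\eta-\frac{\eta^3}3\Bigr)d\eta .
\end{align*}
This is the convolution of ${\rm Ai}(-x)$, a Gaussian law of variance $\tau$, and a Landau law. The last is the stable law with Laplace transform $e^{c\zeta\log\zeta}$, and its density is positive on $\R$ \cite{Zol}. Hence, if $U_{c,\tau}\ge0$, any increase of $c$ or $\tau$ makes the function strictly positive. Put
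\[
K(c)=\inf\{\tau\ge0:U_{c,\tau}\ge0\},\qquad c_*=\inf\{c>0:U_{c,0}\ge0\}.
\]
Then $K$ is nonincreasing, $K(c)>0$ for $c<c_*$, and $U_{c,0}>0$ for $c>c_*$.

\begin{lemma}\label{fin}
The constant $c_*$ is finite.
\end{lemma}

\pf After an affine change of variable, $U_{c,0}$ is a positive multiple of the function $V$ with Laplace transform $S(\zeta)=\exp(A\zeta^3/3+\zeta\log\zeta)$, where $A=c^{-3}$. For $\sigma>0$,
\begin{equation}\label{mod}
|S(\sigma+i\eta)|=S(\sigma)\exp\Bigl(-A\sigma\eta^2-\int_0^{|\eta|}\arctan\frac s\sigma\,ds\Bigr),
\end{equation}
so the line of integration may be moved to the right. It is enough to show that $V(x)>0$ eventually, along any sequence with $A\to0$ and $x$ convergent in $[-\infty,\infty]$.

If the limit of $x$ is finite, $V(x)$ tends to a value of the Landau density.

Let $x\to+\infty$. The transform of $x^2V(x)$ is
\[
S''(\zeta)=\bigl(\zeta^{-1}+2A\zeta+(A\zeta^2+1+\log\zeta)^2\bigr)S(\zeta).
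\]
Subtract $1/(\zeta(1+\zeta))$, which is the transform of $(1-e^{-x})_+$. The remainder is $O(\log^2|\zeta|)$ at $0$ and converges in $L^1(i\R)$. By the Riemann--Lebesgue lemma, $x^2V(x)\to1$.

Let $x\to-\infty$. Choose $\sigma$ with $(\log S)'(\sigma)=-x$. Then $\sigma\to\infty$. Put $d=(\log S)''(\sigma)=2A\sigma+1/\sigma$ and integrate along $\zeta=\sigma+iz/\sqrt d$. On this line $|(\log S)'''|\le d/\sigma=o(d^{3/2})$. So the integrand, divided by its value at $z=0$, tends to $e^{-z^2/2}$. The exponent in \eqref{mod} is concave in $\eta$ and is at most $-1/4$ at $|z|=1$. The quotient is therefore dominated by $Ce^{-|z|/4}$, and $V(x)>0$ eventually. \done

The next result says that $U_{c,\tau}$ decides the sign of $G$ at all frequencies, and not just near the turning point.

\begin{prop}\label{main}
Consider a sequence of parameters with $\gamma=1-b=\eps$, $\theta\ge0$ and
\[
a\to\infty,\qquad\eps a^{2/3}\to c\in(0,\infty),\qquad\theta a^{-2/3}\to\tau\in[0,\infty).
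\]
\begin{enumerate}
\item If $U_{c,\tau}$ takes a negative value, then eventually so does $G$.
\item If $U_{c,\tau}>0$ on $\R$, then eventually $G>0$ on $\R$.
\item If $U_{c,0}>0$ and $\theta=0$, there is a constant $C_0$ such that eventually
\begin{equation}\label{har}
G(y)\le C_0\,G(y')\qquad\text{whenever }0\le y'-y\le a^{-2/3}.
\end{equation}
\end{enumerate}
\end{prop}

\pf Write $L=a^{2/3}$ and $U=U_{c,\tau}$. Constants do not depend on the index of the sequence.

\emph{Step 1: rescaling.} Let $\kappa(x)=x\,\ell(x/L)$ for $x>0$ and $\kappa(x)=0$ otherwise, and let $\hat\kappa$ be its Laplace transform. By Lemma~\ref{est},
\begin{equation}\label{kap}
0\le\kappa\le C,\qquad\kappa\ge c_0\ \text{ on }[a^{-1/3},2L],\qquad\kappa(x)\to c\quad(x>0).
\end{equation}
Also $\hat\kappa(\zeta)=L^2(\log P)''(L\zeta)$. Thus $|\hat\kappa(\zeta)|\le C/|\zeta|$ for $\Re\zeta\ge0$, and $\hat\kappa(\zeta)\to c/\zeta$ for $\Re\zeta>0$. Set
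\[
y_0=\psi(a)+\psi(\rho)+\frac1L\Bigl(c+\int_0^\infty e^{-x}\frac{\kappa(x)}x\,dx\Bigr),
\]
\[
h(x)=L^{-1}H(y_0+x/L),\qquad g(x)=h(x)+\frac\eps L\int_{-\infty}^xh .
\]
By \eqref{fac}, $g(x)$ is a positive multiple of $G(y_0+x/L)$. The bounded function $h$ has Laplace transform
\[
S(\zeta)=e^{\Theta(\zeta)}=B(L\zeta)P(L\zeta)e^{Ly_0\zeta},\qquad0<\Re\zeta<a^{1/3},
\]
and its Fourier transform, as a distribution, is $S(i\eta)$. We have $\Theta(0)=0$ and
\[
\Theta'(\zeta)=c+\int_0^\zeta Q+\int_1^\zeta\hat\kappa,\qquad Q(\zeta)=L^2\bigl[\psi'(a-L\zeta)-\psi'(\rho+L\zeta)\bigr].
\]
Recall that $\psi''(z)\sim-z^{-2}$ in the right half-plane, and that $L^3=a^2$. In the strip $0\le\Re\zeta\le a^{1/6}$ this gives
\begin{equation}\label{Q}
|Q(\zeta)|\le C(1+|\zeta|),\qquad|Q'(\zeta)|\le C,\qquad Q(\sigma)\asymp\sigma\quad(1\le\sigma\le a^{1/6}),
\end{equation}
and $Q(\zeta)\to\tau+2\zeta$. Therefore $|\Theta'(i\eta)|\le C(1+\eta^2+|\log|\eta||)$. By dominated convergence, $\Theta$ and $\Theta'$ converge on $i\R\setminus\{0\}$ to $\zeta^3/3+\tau\zeta^2/2+c\zeta\log\zeta$ and its derivative.

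\emph{Step 2: removing large $\eta$.} We have
\[
-\log|P(iL\eta)|=\int_0^\infty(1-\cos\eta x)\,\kappa(x)x^{-2}dx .
\]
For $|\eta|\ge1$, restrict the integral to $[r,4r]$ with $r=\max\{1/|\eta|,a^{-1/3}\}$. By \eqref{kap} it is at least $c_0/(16r)$. Hence, for all real $\eta$,
\begin{equation}\label{Pdec}
|S(i\eta)|\le|P(iL\eta)|\le C\exp\bigl(-c_1\min\{|\eta|,a^{1/3}\}\bigr).
\end{equation}
Call a quantity \emph{negligible} if it is $O(\exp(-c_2a^{1/3}))$ for some $c_2>0$. Letting $\eta\to\infty$ in \eqref{Pdec} shows that $p_0$ is negligible.

Let $\omega(\eta)=\omega_0(a^{-1/3}\eta)$, where $\omega_0$ is a fixed smooth even cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $u$ be the function with Fourier transform $\omega(\eta)S(i\eta)$. With $B_0(\eta)=B(iL\eta)e^{iLy_0\eta}$, the transform of $h-u$ is
\[
p_0B_0-p_0\,\omega B_0+(1-\omega)\bigl(P(iL\eta)-p_0\bigr)B_0 .
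\]
The first term is the transform of a negligible function, because $|Z|\le Ca$. The second has negligible $L^1$ norm. So does the third. Indeed, on its support \eqref{Pdec} and Lemma~\ref{est} bound $|P(iL\eta)-p_0|$ by a negligible multiple of $|\eta|^{-3/4}$, while $|B_0(\eta)|\le Ca^{1/6}|\eta|^{-1/2}$.

Next, $(1-\omega)S(i\eta)/(i\eta)$ has negligible $L^1$ norm. Its inverse transform has derivative $h-u$ and vanishes at $-\infty$, so it equals $\int_{-\infty}^x(h-u)$. We conclude that, uniformly in $x$,
\begin{equation}\label{gu}
g(x)=u(x)+\frac\eps L\int_{-\infty}^xu+o(L^{-2}).
\end{equation}

By \eqref{Pdec} and Step 1, $u\to U$ uniformly. The transform of $u$ and its derivative are bounded in $L^2$, so $\|u\|_1\le C$. Thus $g\to U$ uniformly, and assertion 1 follows.

From now on $U>0$. For assertion 2, it is enough to prove that $g(x)>0$ eventually, along any subsequence and for any points $x$ converging in $[-\infty,\infty]$. Finite limits have just been dealt with.

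\emph{Step 3: $x\to+\infty$.} Differentiate the transform of $u$ twice and use $\Theta''=Q+\hat\kappa$. This gives $x^2u=\kappa*u+u_1$, where $u_1$ has Fourier transform
\[
\bigl[\omega\,(Q+\Theta'^2)-2i\omega'\,\Theta'-\omega''\bigr]S ,
\]
with $Q,\Theta',S$ evaluated at $i\eta$. By Step 1 and \eqref{Pdec}, this transform converges in $L^1$. Hence $u_1$ is bounded, and $u_1(x)\to0$ along our sequence. It follows that $|u(s)|\le C/(1+s^2)$ on $\R$. So $u\to U$ in $L^1$, and $\int U=\int u=1$. Now \eqref{gu} yields
\[
x^2g(x)=(\kappa*U)(x)+o(1)+(c+o(1))\,x^2/L^2 .
\]
By \eqref{kap} we have $0\le\kappa*U\le C$, and $(\kappa*U)(x)\ge c_0+o(1)$ when $x\le L$. Therefore $g(x)$ is eventually positive, and
\begin{equation}\label{tail}
g(x)\asymp x^{-2}+L^{-2}.
\end{equation}

\emph{Step 4: $x\to-\infty$.} We may assume $t>n$, since $G>0$ otherwise. We have $\psi(a)+\psi(\rho)\le2\log((n+1)/2)$. By Lemma~\ref{est}, the integral in the definition of $y_0$ is $O(\log a)$. Thus $t>n$ implies $x\ge-C\log a$.

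By \eqref{Q}, $\Theta'(1)=O(1)$ and $\Theta''(\sigma)\asymp\sigma$ on $[1,a^{1/6}]$. So this interval contains a root $\sigma$ of $\Theta'(\sigma)=-x$, and $\sigma\to\infty$. Put $d=\Theta''(\sigma)$ and $s=L\sigma$, and write
\begin{equation}\label{sad}
g(x)=\frac1{2\pi\sqrt d}\int_\R\Bigl(1+\frac\eps{L\zeta}\Bigr)S(\zeta)e^{x\zeta}\,dz,\qquad\zeta=\sigma+\frac{iz}{\sqrt d}.
\end{equation}
On this line $|\Theta'''|\le C$, and $d\to\infty$. So the integrand, divided by $S(\sigma)e^{x\sigma}$, tends to $e^{-z^2/2}$. By \eqref{Bdec} and $|P(s+iv)|\le P(s)$, the quotient is bounded by
\[
2\bigl(1+z^2/(Cs)\bigr)^{-s/2}\le2\bigl(1+z^2/(4C)\bigr)^{-2}.
\]
Hence $g(x)>0$ eventually, and assertion 2 is proved.

\emph{Step 5.} Let $\theta=0$. If assertion 3 fails, then along a subsequence there are points $x\le x'\le x+1$ with $g(x)/g(x')\to\infty$ and with $x$ convergent in $[-\infty,\infty]$. A finite limit is excluded by $g\to U>0$, and the limit $+\infty$ by \eqref{tail}.

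The limit $-\infty$ is excluded because $g'\ge0$ eventually, at any points tending to $-\infty$. For $t\le n$ this follows from \eqref{fac}, since $\sqrt t\,J_n(t)$ increases there. For $t>n$, the formula for $g'/\sigma$ is \eqref{sad} with the extra factor $\zeta/\sigma$. This factor tends to $1$ and is at most $1+|z|$ in modulus, so Step 4 applies. \done

\begin{prop}\label{unif}
For each $c>c_*$ there are $a_1$ and $C_0$ such that $G>0$ and \eqref{har} holds whenever
\[
a\ge a_1,\qquad0<b\le1-ca^{-2/3},\qquad ca^{-2/3}\le\gamma\le a/4,\qquad\theta\ge0 .
\]
\end{prop}

\pf Proposition~\ref{main} covers the case $\gamma=1-b=ca^{-2/3}$, $\theta=0$. Starting there, increase $\gamma$ with $\theta=0$, then decrease $b$, and then increase $\mu$. For large $a$ these changes are allowed by Lemma~\ref{mix}. Both positivity and \eqref{har} pass to mixtures. \done

\subsection{The Buhmann class}

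We can now answer Problem~\ref{p1} at large order. The notation is that of \eqref{par}.

\begin{theorem}\label{thB}
Fix $\delta>0$, $\delta\ne2$, and $\gamma\in\R$. There is $a_0=a_0(\delta,\gamma)$ such that the following holds for all $m\in\N$ and $\mu,\nu,\alpha>0$ with $\nu-\alpha/2=\gamma$ and $a\ge a_0$. Write $\varphi=\varphi_{\delta,\mu,\nu,\alpha}$.
\begin{enumerate}
\item If $\delta<2$ and $\alpha<2\nu$, then $\varphi\in\Phi_m$ if and only if $\mu\ge\frac{m+1}2+\alpha-\nu$. In that case $\F_m(\varphi)(t)\asymp(1+t^2)^{-a}$ for $t\ge0$.
\item If $\delta<2$ and $\alpha=2\nu$, then $\varphi\in\Phi_m$ if and only if $\mu\ge\frac{m+1}2+\nu+\delta$. In that case $\F_m(\varphi)(t)\asymp(1+t^2)^{-a-\delta/2}$ for $t\ge0$.
\item If $\delta>2$ or $\alpha>2\nu$, then $\varphi\notin\Phi_m$.
\end{enumerate}
The constants in the two-sided bounds depend on $\varphi$ and $m$.
\end{theorem}

\pf Since $\theta\ge0$ is necessary, and is implied by the conditions in 1 and 2, we assume it. It is exactly the condition in assertion 1. There, Proposition~\ref{unif} gives $G>0$ for large $a$. The two-sided bound follows from \eqref{asy}: this is clear if $\theta>0$, and if $\theta=0$ then $A_0\asymp a^{\gamma-1/2}$ exceeds $b^\mu$ for large $a$.

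If $\gamma<0$, the transform \eqref{lap} vanishes at $w=-\gamma\in(0,a)$, so $G$ changes sign.

Let $\gamma>0$ and $b>1$. If $G\ge0$, then \eqref{lap} is logarithmically convex on $(0,a)$, and so
\[
\psi'(a-w)+b^{-2}\psi'(w/b)-\psi'(\gamma+w)\ge0 .
\]
As $\psi'(w)\sim1/w$, we can fix $w$ so that the last two terms have a negative sum. The inequality then fails for all large $a$, whatever $\mu$ is.

Finally let $\gamma=0$, so that $\mu>1$. From \eqref{G},
\[
G_{a,b,0,\mu}(y)=b\,e^{-by}\,G_{a+b,\,b,\,1-b,\,\mu-1}(y).
\]
The function on the right has excess $\theta-\delta$. The cases already treated now give assertion 2 and the rest of assertion 3. \done

In assertions 1 and 2 the native spaces are therefore the Sobolev spaces $H^a(\R^m)$ and $H^{a+\delta/2}(\R^m)$ \cite{WenBook}.

\subsection{Truncated powers}

We turn to Problem~\ref{p2}. Define
\[
E_a(\theta)=\int_0^\theta\log\frac{a+\theta/2}{a+s}\,ds,\qquad\theta\ge0 .
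\]
Its derivative is $z-\log(1+z)$ with $z=\theta/(2a+\theta)$. Hence $E_a$ increases from $0$ to $\infty$, and $E_a(\theta)\asymp\theta^3/(a+\theta)^2$. More precisely, $E_a(\theta)\sim\theta^3/(24a^2)$ as $\theta/a\to0$, and $E_a(\theta)\sim(1-\log2)\theta$ as $\theta/a\to\infty$.

\begin{theorem}\label{thK}
We have $0<c_*<\infty$. The function $K$ is finite, and $K(c)\sim(24\log(1/c))^{1/3}$ as $c\to0$. Let $m\in\N$ and $\lambda\in(0,2)$ vary so that $m+(2-\lambda)^{-1}\to\infty$. Put $a=(m+\lambda)/2$, and suppose that
\[
c:=(1-\lambda/2)\,a^{2/3}\longrightarrow c_\infty\in[0,\infty].
\]
\begin{enumerate}
\item If $c_\infty>c_*$, then eventually $k_m(\lambda)=\lambda+(m-1)/2$.
\item If $0<c_\infty<\infty$, then $\theta_m(\lambda)/a^{2/3}\to K(c_\infty)$. The limit is positive when $c_\infty<c_*$.
\item If $c_\infty=0$, then $E_a(\theta_m(\lambda))\sim\log(1/c)$. In particular, for fixed $m$ and $\lambda\to2$, we have $k_m(\lambda)\sim(1-\log2)^{-1}\log(1/(2-\lambda))$.
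\end{enumerate}
\end{theorem}

\pf If $c_\infty>0$, then $a\to\infty$. Assertion 1 follows from Proposition~\ref{unif}. Assertion 2, with a limit in $[0,\infty]$ for the moment, follows from Proposition~\ref{main} applied with $\tau$ on either side of $K(c_\infty)$.

Let $c\to0$. Then $\eps=1-\lambda/2\to0$, and we may assume $a\ge1$. Write $L=a^{2/3}$, so that $c=\eps L$. Fix $r>0$, $r\ne1$, and define $\theta$ by
\[
E:=E_a(\theta)=r\log(1/c).
\]
We must show that eventually $G$ takes a negative value if $r<1$, and $G>0$ if $r>1$.

Since $n\asymp a+\theta$, we have $\theta n^{-2/3}\asymp E^{1/3}\to\infty$. So $n\to\infty$ and $L=o(\theta)$. Also $\log(n/a)=o(E)$, because $n/a$ is bounded if $\theta\le a$, and $E\asymp\theta$ otherwise. Stirling's formula now gives
\begin{equation}\label{D}
Z(y)=D\,(t/n)^{1/2-\theta}\,n^{1/3}J_n(t),\qquad D=n^{2/3}e^{-E+o(E)}=L\,e^{-E+o(E)},
\end{equation}
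where $D$ does not depend on $y$.

\emph{The case $r<1$.} The Airy function takes negative values, and $\theta n^{-2/3}=o(E)$. So there is an interval $[y_1-\xi,y_1+\xi]$, with $\xi\asymp n^{-2/3}$, on which $Z\le-Le^{-E+o(E)}$. By \eqref{Bdec} with $s=0$,
\[
\sup|Z|\le Cn/\sqrt\theta\le Cn^{2/3}=Le^{o(E)} .
\]
Moreover $\int Z=1$ and $Z>0$ for $t\le n$. Hence \eqref{bes} and \eqref{D} give $\|Z\|_1\le1+CD/\theta\le2$.

The law $\Pi$ is that of the sum of the points of a Poisson process with intensity $\ell(x)/x\le C\eps x^{-2}$. A point larger than $\xi$ occurs with probability at most $C\eps/\xi$. The sum of the other points has variance at most $C\eps\xi$; let $x_1$ be its mean. By Chebyshev's inequality, the mass of $\Pi$ outside $[x_1-\xi,x_1+\xi]$ is at most $C\eps/\xi=ce^{o(E)}$, which tends to $0$. So the right side of \eqref{fac} at $y_1+x_1$ is at most
\[
-Le^{-E+o(E)}+Lc\,e^{o(E)}+2\eps .
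\]
This is eventually negative, because $\eps\le c=e^{-E/r}$.

\emph{The case $r>1$.} Put $p=2L$ and $\varrho=cL/2$. Since $\mu-1\ge L\ge1$ and $\chi(x)\ge x^2e^{-x}/2$, Lemma~\ref{est} gives
\[
\ell(x)\ge\varrho\,xe^{-px}\ge e^{-px}-e^{-(p+\varrho)x}.
\]
By Frullani's integral, $P(w)$ is therefore $1+\varrho/(w+p)$ times the Laplace transform of a positive measure. So it suffices to prove that
\begin{equation}\label{suf}
Z_1(y)+\varrho\int_{-\infty}^yZ_1>0,\qquad\text{where }Z_1(y)=(t/n)^{2p}Z(y).
\end{equation}
This is clear for $t\le n$. The total integral of $Z_1$ is $M=(n/2)^{-2p}B(-p)$. As $\psi$ is concave and $\psi(x)\ge\log(x-1/2)$,
\[
\log M=\int_0^p\Bigl[\psi(a+s)+\psi(\rho-s)-2\log\frac n2\Bigr]ds\ \ge\ p\log\Bigl(1-\frac{(\theta+1/2)^2}{n^2}\Bigr).
\]
The last expression is $O(L\theta^2/n^2)$ if $\theta\le a$, and $O(L\log(n/a))=O(\theta^{2/3})$ if $\theta>a$. In both cases it is $o(E)$. For $t>n$, \eqref{bes} and \eqref{D} give $|Z_1(y)|\le CD$ and $\int_y^\infty|Z_1|\le CD/\theta\le e^{-E+o(E)}$. Hence the left side of \eqref{suf} is at least
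\[
L\bigl(c\,e^{-o(E)}-e^{-E+o(E)}\bigr),
\]
which is eventually positive. Assertion 3 is proved.

It remains to prove the claims about $K$ and $c_*$. For fixed $c$ and $m\to\infty$, assertion 2 shows that $E_a(\theta_m(\lambda))\to K(c)^3/24$ in $[0,\infty]$. Let $c\to0$ along any sequence. For each term choose $m$ so large that $E_a(\theta_m(\lambda))$ is within $1$ of this limit, or exceeds $1/c$ if the limit is infinite. Assertion 3 then gives $K(c)^3\sim24\log(1/c)$. Since $K$ is nonincreasing, it is finite everywhere, and $c_*>0$. Lemma~\ref{fin} gives $c_*<\infty$. \done

\subsection{Differences of Buhmann functions}

We end with Problem~\ref{p3}, which is where inequality \eqref{har} is needed.

\begin{theorem}\label{thD}
Fix $0<\delta<2$ and $\gamma\ge\delta/2$. Put $\Delta=\delta$ if $\gamma>\delta/2$, and $\Delta=2\delta$ if $\gamma=\delta/2$. There is $C=C(\delta,\gamma)$ such that the following holds for the function \eqref{diff}, whenever $\nu-\alpha/2=\gamma$ and $a\ge C$.
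\begin{enumerate}
\item $f\in\Phi_m$ for all $\beta_2>\beta_1>0$ if and only if $\mu\ge\mu_0+\Delta+1$.
\item For a given pair with $\beta_2/\beta_1\ge1+C/a$, we have $f\in\Phi_m$ if and only if $\mu\ge\mu_0+\Delta$.
\end{enumerate}
Under either condition, $\F_m(f)(t)=O(t^{-2a-\Delta})$ as $t\to\infty$.
\end{theorem}

\pf Take $\beta_1=1$, $\beta_2=\beta$ and $T=2\log\beta$. Then $\F_m(f)(t)$ is a positive multiple of $t^{-2a}(G(y+T)-G(y))$. In \eqref{asy} we have $A_1=0$ when $\gamma=b$. Hence
\begin{align*}
G(y+T)-G(y)={}&O(e^{-\Delta y/2})\\
&+\frac{b^\mu}{\sqrt\pi}e^{-\theta y/2}\bigl(\beta^{-\theta}\cos(\beta t-\phi)-\cos(t-\phi)+o(1)\bigr).
\end{align*}
The trigonometric sum is almost periodic, nonzero and of mean zero, so its lower limit is negative. Thus $f\in\Phi_m$ requires $\theta\ge\Delta$, and this condition gives the stated decay. We assume it from now on.

Let $\widetilde G=G_{a+b,\,b,\,\gamma-b,\,\mu}$ if $\gamma>b$, and $\widetilde G=G_{a+2b,\,b,\,1-b,\,\mu-1}$ if $\gamma=b$. In both cases its excess is $\theta-\Delta$. Let $\widetilde G_-$ be the same function with the last parameter lowered by one, and put $W=e^{-\Delta y/2}\widetilde G$. Comparing coefficients in \eqref{G}, we find that
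\[
G',\qquad e^{-\Delta y/2}\,\widetilde G_-,\qquad W'+b\mu W
\]
are positive multiples of one another.

The property in assertion 1 means that $G'\ge0$, that is, $\widetilde G_-\ge0$. By \eqref{asy} and Proposition~\ref{unif}, for large $a$ this holds exactly when $\theta-\Delta-1\ge0$.

For assertion 2, apply Proposition~\ref{unif} to $\widetilde G$, with $c=c_*+1$. For large $a$ we get $W>0$, and $W(y')\ge W(y)/(2C_0)$ whenever $0\le y'-y\le(2a)^{-2/3}$. Therefore $G(y+T)-G(y)$ is a positive multiple of
\[
W(y+T)-W(y)+b\mu\int_y^{y+T}W\ \ge\ W(y)\Bigl(\frac{b\mu}{2C_0}\min\{T,(2a)^{-2/3}\}-1\Bigr).
\]
Since $\mu\ge a/2$, this is positive when $a\ge C$ and $\beta\ge1+C/a$, with $C$ large enough. \done

\section{Connections with previous literature}

Sufficient conditions for the Buhmann class were obtained by Buhmann \cite{Buh}, Zastavnyi \cite{Zast}, and Cho, Chung and Yun \cite{CCY}. They build on the positive Bessel integrals of Fields and Ismail \cite{FI}, Gasper \cite{Gas}, and Misiewicz and Richards \cite{MR}. To our knowledge, at large order the published conditions reach the necessary bound $\mu=\mu_0$ only when $\gamma\ge1/2$.

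In that range the criterion of Theorem~\ref{thB} should be regarded as known. For $\delta=2$, the function $e^{-ay}G(y)$ is a multiple of ${}_1F_2(a;a+\gamma,a+\mu;-e^y)$. This is nonnegative when $\theta=0$ and $\gamma,\mu\ge1/2$ \cite{Gas,CY}, and if $\mu\ge1$ one may then decrease $\delta$. The same remark covers $\gamma=0$ with $\delta\le1$, and truncated powers with $\lambda\le1$ and $m\ge3$. The new sufficient conditions concern the rest of the strip $2\nu-1<\alpha\le2\nu$, which contains all truncated powers with $1<\lambda<2$.

Decreasing $\delta$ by means of a mixture is the device of \cite{MR}. The criterion for ratios of gamma functions used in Lemma~\ref{mix} is standard; see Karp and Prilepkina \cite{KP}. Transforms of the type \eqref{lap} were related to the positivity of ${}_1F_2$ by Kadankova, Simon and Wang \cite{KSW}.

For the Kuttner--Golubov problem, the value $k_m(1)=(m+1)/2$ goes back to Askey \cite{Ask} and Golubov \cite{Gol}. Gneiting \cite{Gn01} derived upper bounds from criteria of P\'olya type. Gneiting, Konis and Richards \cite{GKR} gave numerical bounds, and proved that $k_1(\lambda)\le1/(2-\lambda)$ when $1/(2-\lambda)$ is an odd integer. Theorem~\ref{thK} shows that the true growth is logarithmic. Through the Mont\'ee operator it also applies in a fixed dimension: the $j$-fold Mont\'ee of $(1-x^\lambda)_+^\mu$ is a multiple of $\varphi_{\lambda,\mu,j+1,\lambda+2j}$, which by \eqref{par} lies in $\Phi_m$ exactly when $\mu\ge k_{m+2j}(\lambda)$.

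For the Wendland function $h_{\mu,\nu}$ we have $\mu_0=a=(m-1)/2+\nu$ and $\Delta=2$. The first part of Theorem~\ref{thD} then gives $\mu\ge a+3$, which Porcu, Zastavnyi and Bevilacqua proved at every order \cite[Theorem 2]{PZB}. The second part decides their criterion for fixed supports \cite[Theorem 3]{PZB}, in the case of the smoothing weight. Namely, there is an absolute constant $C$ such that, for $a\ge C$, $\beta\ge1+C/a$ and $\mu>0$, the function
\[
\frac1{x^\mu(1+x^2)^a}-\frac1{x^\mu(1+\beta^2x^2)^a}
\]
is completely monotone if and only if $\mu\ge a+2$.

\end{document}
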